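# THE COST OF CHECKING A BRACKET IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a convex function $f:\mathbb R^n\to\mathbb R$ are needed to check a lower bound on its minimum. The check may be randomized, and may use a list of tangents from an untrusted source whose work is not counted. One test, using function values only, rejects a false bound with probability at least $1-\delta$ for every convex $f$ and every list. Suppose the level set at height $f_{\min}+\epsilon$ lies between concentric balls of some norm, with radii in ratio $\kappa$. Then a suitable list confirms the bound $f_{\min}-\epsilon$ with $O(d(576\kappa)\ln(2/\delta))$ values. Here $d(\kappa)$ is the largest dimension of a central section of the unit ball that is within a factor $\kappa$ of a cube. For every norm and $\kappa\ge4$, some such $f$ requires $d(\kappa/4)/3$ calls at $\delta=1/3$, even with subgradients. For ellipsoids, however narrow, the worst-case cost is therefore of order $\min\{n,\kappa^2\}$. A deterministic check needs order $n^2$ values, already for $\|x\|_2^2$.

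2020 *Mathematics Subject Classification.* Primary 90C25, 90C60; Secondary 46B07, 52A35, 90B85.

*Key words and phrases.* Newton bracketing, convex functions, probabilistic certificates, cotype, Fermat–Weber location problem.

## 1. Introduction

We study a randomized test, called *Tangent Sampling* (*TS*), of the claim

$$f(x)\ge M\quad\text{for all }x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and $M$ is a given number. The test rests on two observations:

- three collinear values of a convex function confine its slope along their line,
- if every point of $\mathbb R^n$ is ruled out by a fixed share of a list of tangents, only a few of them need to be examined.

The question comes from the Newton Bracketing (NB) method of Levin and Ben-Israel [13]. That method keeps a bracket $[L,U]$ around $f_{\min}$, picks $M$ inside it, and takes one Newton step for $f(x)=M$. If the step does not lower $f$, then $M$ becomes the new lower bound. Two evaluations thus serve as a proof of (1).

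This proof is correct for $n=1$. For $n>1$ it is justified in [13] under conditions that exclude long narrow level sets, and the method does not check them. We ask how many evaluations are needed by a proof of (1) that is sound for all convex functions, and which property of $f$ decides their number.

A *call* returns either the value $f(x)$, or that value and one subgradient chosen by the oracle. Our upper bounds use values only. A *test* is a randomized algorithm that makes calls and then accepts or rejects (1). It is *$\delta$-valid* if every convex function violating (1) is accepted with probability at most $\delta$. It *confirms $f$ in $k$ calls* if, with probability at least $2/3$, it accepts $f$ within $k$ calls. Arithmetic is exact, and only calls are counted.

A test may be prepared for the function at hand. For example, a solver may suggest where to evaluate, after working on a model of $f$ or with gradient code that could be wrong. Validity must not depend on the suggestion being correct.

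**Definition 1.** Vectors $u_1,\dots,u_k$ in a normed space form a *$k$-cube of distortion $\kappa$* if

$$\max_j|t_j|\ \le\ \Big\|\sum_j t_ju_j\Big\|\ \le\ \kappa\max_j|t_j|\quad\text{for all }t\in\mathbb R^k. \tag{2}$$

For a norm on $\mathbb R^n$, let $d(\kappa)$ be the largest such $k$. A set is *$\kappa$-round* if it contains a ball $B(c,r)$, $r>0$, and is contained in $B(c,\kappa r)$.

The main result is proved in §§ 3–4. Fix any norm and $\kappa\ge4$, and consider the functions whose level set at height $f_{\min}+\epsilon$ is $\kappa$-round. Let $k$ be the number of calls needed, in the worst case, for a $\frac13$-valid test to confirm the bound $f_{\min}-\epsilon$. Then

$$\tfrac13\,d(\kappa/4)\ \le\ k\ \le\ C\,d(576\,\kappa), \tag{3}$$

with $C$ an absolute constant, see Theorems 3–4. Any ellipsoid can serve as the unit ball, so narrowness is no obstacle to a short proof. The obstacle is a large section that resembles a cube.

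The TS test is described in § 2. Deterministic tests are treated in § 5. In § 6 the list of tangents is constructed explicitly in the Euclidean case, and § 7 applies the results to location problems.

The closest earlier work is the following.

- Accuracy certificates [16], [9], [10], [11] are deterministic combinations of tangents. Unless the slopes cancel exactly, they need a bounded domain, a distance bound, a known regularizer or a growth constant.
- Randomized error bounds that need no stability constant are known for linear problems [6], [18].
- Certified Lipschitz optimization [4], [19] uses the same measure of cost: the method is correct on a whole class, but may be designed for one instance.
- Checking untrusted answers by random sampling goes back to [8], [5], [7]. The duality behind Lemma 2 and Theorem 5 is that of randomized certificate complexity [1].
- Helly-type theorems without dimension [2] have approximate conclusions. The covering in Theorem 2 is exact, as an unbounded domain requires.
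- The proof of Theorem 2 uses ideas from Banach space theory: a change of density [14], [17], extraction of nearly disjoint functions [12], and the role of cubes in cotype [15].

## 2. The Tangent Sampling (TS) test

**Definition 2.** A *proposal of order $m$* for the bound $M$ consists of finitely many points $x_i$, affine functions $T_i$ and probabilities $\pi_i$, together with numbers $s>0$ and $\eta\ge0$, such that

$$\pi\{i:\ T_i(z)\ge M+\eta\,\|z-x_i\|_1\}\ \ge\ 1/m\quad\text{for all }z\in\mathbb R^n. \tag{4}$$

It *fits* $f$ if, for all $i$ and all $\sigma\in\{-1,1\}^n$,

$$f(x_i)\ge T_i(x_i),\qquad f(x_i\pm s\sigma)\le T_i(x_i\pm s\sigma)+s\eta. \tag{5}$$

**Algorithm 1** (The TS test).

| | |
|---|---|
| 1 | **if** (4) fails **then reject**, **stop** |
| 2 | **repeat** lines 3–4, $\lceil 2m\ln(1/\delta)\rceil$ times |
| 3 | **draw** $i$ from $\pi$, and $\sigma$ uniformly from $\{-1,1\}^n$ |
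| 4 | **if** (5) fails for this $i$ and $\sigma$ **then reject**, **stop** |
| 5 | **accept** |

**Notes.**

- Line 1 does not involve $f$. Each pass through line 4 takes three values.
- The $T_i$ are meant to be tangents of $f$, but the test does not assume this.
- The upper end $U=f(x)$ of a bracket $[M,U]$ takes one more value.

**Theorem 1.** For every input, Algorithm 1 is $\delta$-valid and takes at most $3\lceil2m\ln(1/\delta)\rceil$ values. Given a proposal that fits $f$, it always accepts.

*Proof.* The count and the last statement are immediate. Suppose $f(z)<M$ for some $z$. With probability at least $1/m$, the index $i$ lies in the set in (4). Fix such an $i$. If $f(x_i)<T_i(x_i)$, line 4 rejects. Otherwise take $p\in\partial f(x_i)$ and put $w:=p-\nabla T_i$, so that

$$f(y)\ge T_i(y)+w\cdot(y-x_i)\quad\text{for all }y. \tag{6}$$

At $y=z$ this gives $M>M+(\eta-\|w\|_\infty)\|z-x_i\|_1$. Hence $|w_j|>\eta$ for some $j$.

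If (5) holds for the drawn $\sigma$, then (6) at $y=x_i\pm s\sigma$ gives $|w\cdot\sigma|\le\eta$. Reversing $\sigma_j$ changes $w\cdot\sigma$ by more than $2\eta$, so this event has probability at most $1/2$. Each pass therefore rejects with probability at least $1/(2m)$, and the passes are independent. □

It is convenient to work with the half-space $V:=\{(z,t)\in\mathbb R^{n+1}:t\ge0\}$. To an affine function $T$ we associate the linear functional

$$\widehat T(z,t):=\nabla T\cdot z+t\,(T(0)-M).$$

Thus $\widehat T(z,1)=T(z)-M$. A tangent is *regular* if it is taken at a point where $f$ is differentiable.

**Lemma 1.** Let $\pi$ be a probability on finitely many regular tangents $T_i$ of $f$, with

$$\pi\{i:\ \widehat T_i(v)>0\}\ge1/m\quad\text{for all }v\in V\setminus\{0\}. \tag{7}$$

Then some proposal of order $m$ fits $f$.

*Proof.* For $\beta>0$, consider the set of $v$ with $\pi\{i:\widehat T_i(v)>\beta\|v\|_2\}\ge1/m$. These sets are open, increase as $\beta\downarrow0$, and cover the compact set of unit vectors in $V$. Hence one $\beta$ serves for all $v\in V\setminus\{0\}$.

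Let $x_i$ be the point of tangency. Since $\|z-x_i\|_1\le\sqrt n\,(1+\|x_i\|_2)\,\|(z,1)\|_2$, condition (4) holds for some $\eta>0$. Differentiability at the points $x_i$ gives (5) for small $s$. □

## 3. Coverings by half-spaces

Let $Y$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$, and let $V\subset Y$ be a cone.

**Definition 3.** A finite set $S$ of nonzero linear functionals *$\gamma$-spans* $V$ if for every $\xi$ with $\|\xi\|_*\le1$ there are numbers $c_g\ge0$ such that

$$\sum_{g\in S}c_g\,g\ge\xi\ \text{ on }V,\qquad\sum_{g\in S}c_g\|g\|_*\le\gamma. \tag{8}$$

**Theorem 2.** Let $S$ $\gamma$-span $V$, and let $k$ be a positive integer. Then at least one of the following holds.

(a) There is a probability $\pi$ on $S$ with $\pi\{g:g(v)>0\}\ge1/(48k)$ for all $v\in V\setminus\{0\}$.

(b) $Y$ contains a $k$-cube of distortion $16\gamma$.

*Proof.* Rescale every $g\in S$ to have norm $\gamma$, and adjoin the zero functional. This does not affect (a). By (8), every $\xi$ of norm at most 1 is now majorized on $V$ by a convex combination of members of $S$.

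Put $m:=48k$ and assume that (a) fails. The vectors $v$ produce finitely many sign patterns on $S$. By linear programming duality there is a finitely supported probability $\mu$ on $V\setminus\{0\}$ with

$$\mu\{v:g(v)>0\}<1/m\quad\text{for all }g\in S. \tag{9}$$

From here on, $v$ ranges over the support of $\mu$.

*Step 1: Normalization.* Maximize $\sum_v\mu_v\ln y_v$ over the convex hull of the vectors $(|\xi(v)|)_v$ with $\|\xi\|_*\le1$. The hull is compact and contains a positive vector, so there is a maximizer $y^*>0$. Its optimality gives $\sum_v\mu_v|\xi(v)|/y_v^*\le1$ whenever $\|\xi\|_*\le1$. Replace each $v$ by $v/y_v^*$, which preserves (9). Then

$$\mathbb E_\mu|\xi(v)|\le\|\xi\|_*\quad\text{for all }\xi. \tag{10}$$

Since $y^*$ lies in the hull, there is also a finitely supported probability $\nu$ on the dual unit ball with $\mathbb E_\nu|\xi(v)|=1$ for every $v$. We may take $\nu$ symmetric.

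Let $\varphi(t):=t_+-\frac12t_-$, where $t_\pm:=\max\{\pm t,0\}$. This function is convex and increasing, and $\varphi(t)+\varphi(-t)=|t|/2$. Averaging the majorizing combinations over $\nu$ gives a probability $\pi^0$ on $S$. By Jensen's inequality,

$$\mathbb E_{\pi^0}\,\varphi(g(v))\ \ge\ \mathbb E_\nu\,\varphi(\xi(v))=\tfrac14\quad\text{for every }v. \tag{11}$$

*Step 2: A fixed point.* For a probability $\pi$ on $S$ put

$$q(v):=\pi\{g:g(v)>0\},\qquad\omega(v):=\big(1-\tfrac m2\,q(v)\big)_+,$$

$$P(g):=\mathbb E_\mu[\omega\,g(v)_+],\qquad N(g):=\mathbb E_\mu[\omega\,g(v)_-].$$

By (9), $\mathbb E_\mu q\le1/m$, and so $\mathbb E_\mu\omega\ge1/2$. By (11), the $\pi^0$-average of $P-\frac12N$ is at least $1/8$.

Map $\pi$ to the set of probabilities supported on the maximizers of $P-\frac12N$. This correspondence has nonempty convex values. Its graph is closed, because $P$ and $N$ depend continuously on $\pi$. Kakutani's theorem gives a fixed point $\pi$, which we use from now on. Every $g$ in its support satisfies

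$$P(g)\ge\tfrac18,\qquad N(g)\le2P(g). \tag{12}$$

*Step 3: The cube.* Draw $g_1,\dots,g_{2k}$ independently from $\pi$. Define

$$D_i:=\{v:g_j(v)>0\text{ for some }j\ne i\},\qquad A_i:=\{v:g_i(v)>0\}\setminus D_i,$$

$$u_i:=\mathbb E_\mu[\omega\,\mathbf 1_{A_i}\,v],\qquad R_i:=\mathbb E_\mu[\omega\,\mathbf 1_{D_i}\,|g_i(v)|].$$

The sets $A_i$ are disjoint and $\omega\le1$. Therefore (10) gives

$$\Big\|\sum_it_iu_i\Big\|\le\max_i|t_i|. \tag{13}$$

We have $g_i(u_i)=P(g_i)-\mathbb E_\mu[\omega\mathbf 1_{D_i}g_i(v)_+]$. For $j\ne i$, the set $A_j$ lies in $D_i$, and $g_i\le0$ on it. Hence $\sum_{j\ne i}|g_i(u_j)|\le\mathbb E_\mu[\omega\mathbf 1_{D_i}g_i(v)_-]$, and

$$g_i(u_i)-\sum_{j\ne i}|g_i(u_j)|\ \ge\ P(g_i)-R_i. \tag{14}$$

If $\omega(v)>0$ then $q(v)<2/m$. Such a $v$ belongs to $D_i$ with probability at most $4k/m=1/12$, independently of $g_i$. By (12),

$$\mathbb E[R_i\mid g_i]\le\tfrac1{12}\big(P(g_i)+N(g_i)\big)\le\tfrac14P(g_i).$$

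Markov's inequality gives $R_i\le P(g_i)/2$ with probability at least $1/2$. Some outcome therefore has a set $I$ of $k$ indices for which the right side of (14) is at least $1/16$.

Let $t$ be supported on $I$, and choose $i\in I$ with $|t_i|$ largest. By (14),

$$\gamma\,\Big\|\sum_jt_ju_j\Big\|\ \ge\ \Big|g_i\Big(\sum_jt_ju_j\Big)\Big|\ \ge\ \frac{|t_i|}{16}.$$

With (13), this shows that the vectors $16\gamma u_i$, $i\in I$, form the cube in (b). □

## 4. Convex functions of $n$ variables

Throughout this section $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, and $d(\cdot)$ is as in Definition 1.

**Theorem 3.** Let $f:\mathbb R^n\to\mathbb R$ be convex with attained infimum $f_{\min}$, and let $\epsilon>0$. If $\{x:f(x)\le f_{\min}+\epsilon\}$ is $\kappa$-round, then there is a proposal for $M=f_{\min}-\epsilon$ that fits $f$ and has order

$$m=96\,\big(d(576\kappa)+1\big).$$

Consequently, a $\delta$-valid test confirms $f$ with $O(d(576\kappa)\ln(2/\delta))$ function values.

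*Proof.* We establish (7). This property is unchanged by translating and rescaling the variable and the values. So assume that $f_{\min}=0$, $\epsilon=1$, $M=-1$, and that the two balls are $B(0,1)$ and $B(0,\kappa)$. Give $Y:=\mathbb R^{n+1}$ the norm $\|(z,t)\|:=(\|z\|^2+t^2)^{1/2}$.

*Growth.* A minimizer $x^*$ has $\|x^*\|\le\kappa$, so $f\ge1$ at distance $2\kappa$ from it. Convexity and $f\ge0$ give, for all $z$,

$$f(z)\ge\frac{\|z-x^*\|}{2\kappa}-1\ge\frac{\|z\|}{2\kappa}-\frac32 .$$

Since $f\ge f/3$,

$$f(z)-M\ \ge\ \frac{\|z\|}{6\kappa}+\frac12\ \ge\ \frac{\|(z,1)\|}{6\kappa}. \tag{15}$$

*A finite set of tangents.* Points of differentiability are dense and gradients are locally bounded, so $f$ is the supremum of its regular tangents. By (15), $\sup_T\widehat T(v)\ge\|v\|/(6\kappa)$ for $v=(z,t)$ with $t>0$. The same holds for $t=0$: let $\lambda\to\infty$ in the inequality $f(\lambda z)\le f(0)+\lambda\sup_T\nabla T\cdot z$. By compactness, there are finitely many regular tangents $T_i$ with

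$$\max_i\widehat T_i(v)\ge\|v\|/(7\kappa)\quad\text{on }V.$$

Each $\widehat T_i$ is nonzero, since $T_i>M$ at its point of tangency.

*Spanning.* Let $\|\xi\|_*\le1$. Then $\max_i(7\kappa\widehat T_i-\xi)\ge0$ on $V$. Apply the minimax theorem on the intersection of $V$ with the unit ball. It gives probabilities $\lambda_i$ with

$$7\kappa\sum_i\lambda_i\widehat T_i\ge\xi\quad\text{on }V. \tag{16}$$

Put $b_i:=1-T_i(0)$. Since $T_i\le f\le1$ on the unit ball, $\|\nabla T_i\|_*\le b_i$. Therefore

$$\|\widehat T_i\|_*\le\big(b_i^2+(2-b_i)^2\big)^{1/2}\le2+\sqrt2\,b_i.$$

Evaluating (16) at $(0,1)$ gives $\sum_i\lambda_ib_i\le15/7$. Hence

$$7\kappa\sum_i\lambda_i\|\widehat T_i\|_*\le(14+15\sqrt2)\,\kappa<36\kappa .$$

So the functionals $\widehat T_i$ $36\kappa$-span $V$.

*Conclusion.* Apply Theorem 2 with $k=2(d(576\kappa)+1)$. Suppose (b) holds, with a cube $u_1,\dots,u_k$ of distortion $576\kappa$. For each $j\le k/2$, choose a combination $\alpha u_{2j-1}+\beta u_{2j}$ with $\max\{|\alpha|,|\beta|\}=1$ and last coordinate zero. These $k/2$ vectors form a cube of the same distortion in $\mathbb R^n$, contrary to the definition of $d$.

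Thus (a) holds. It is (7) with $m=48k$, and Lemma 1 and Theorem 1 finish the proof. □

**Remark 1.** The order $m$ involves no Lipschitz constant, and depends on $\epsilon$ only through the shape of one level set. If that set is centrally symmetric, its centered copy can be taken as the unit ball, with $\kappa=1$. Since $d\le n$, a proposal of order $96(n+1)$ exists whenever the level set is bounded.

We turn to lower bounds. They apply to every test, adaptive or not, even if calls return subgradients.

**Lemma 2.** Let $M'<M\le f_{\min}$, and let the oracle answer a call at $x$ with the tangent $T_x$. Suppose that a finitely supported probability $\mu$ on $\mathbb R^n$ satisfies

$$\mu\{z:T_x(z)>M'\}\le1/\tau\quad\text{for every }x.$$

If a $\frac13$-valid test confirms $f$ in $k$ calls, then $k\ge\tau/3$.

*Proof.* For each $z$, let $f_z$ be the supremum of the constant $M'$ and of all $T_x$ with $T_x(z)\le M'$. It is convex, lies below $f$, and has minimum $f_z(z)=M'<M$. Whenever $T_x(z)\le M'$, the function $T_x$ is also a tangent of $f_z$ at $x$, and we let the oracle of $f_z$ return it.

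Run the test on $f$, and draw $z$ independently from $\mu$. With probability at least $2/3-k/\tau$, the test accepts within $k$ calls and no answer has $T_x(z)>M'$. On this event, the test with the same random choices accepts $f_z$. Validity gives $2/3-k/\tau\le1/3$. □

**Theorem 4.** For every norm and every $\kappa\ge4$ there are a convex $f$ and a subgradient oracle for it with the following properties. All level sets of $f$ above $f_{\min}$ are $\kappa$-round. For every $M\le f_{\min}$, a $\frac13$-valid test needs at least $d(\kappa/4)/3$ calls to confirm $f$.

*Proof.* Put $\kappa':=\kappa/4$ and $d:=d(\kappa')$. Let $u_1,\dots,u_d$ be a cube of distortion $\kappa'$, with span $E$. By (2) and the Hahn–Banach theorem, there are functionals $g_j$ with $\|g_j\|_*\le1$ and $g_i(u_j)=\delta_{ij}$. Define

$$p(z):=\max\{|g_1(z)|,\dots,|g_d(z)|,\operatorname{dist}(z,E)\},\qquad f(z):=p(z)-\frac1{7d}\sum_jg_j(z).$$

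Clearly $p(z)\le\|z\|$. Write $z=e+w$ with $e\in E$ and $\|w\|=\operatorname{dist}(z,E)$. Then $|g_j(e)|\le2p(z)$, so $\|z\|\le(2\kappa'+1)p(z)\le3\kappa'p(z)$. Since $\frac67p\le f\le\frac87p$,

$$\frac{8}{7\kappa}\|z\|\le f(z)\le\frac87\|z\|.$$

Thus $f_{\min}=0$ and the level sets are $\kappa$-round.

The number $p(x)$ is the maximum of $g(x)$ over the functionals $\pm g_j$ and the functionals of norm at most 1 that vanish on $E$. Let the oracle pick a maximizer $g$ and return $T_x=g-\frac1{7d}\sum_jg_j$.

Put $M':=M-1$ and $z_j:=7d\,|M'|\,u_j$. Then $T_x(z_j)\le M'$ unless $g=g_j$. Lemma 2 applies with $\mu$ uniform on the points $z_j$ and $\tau=d$. □

**Example 1.** Let $\|\cdot\|$ be the $\ell_p$ norm. The expectations below are over random signs.

(a) For $2\le p<\infty$, $d(\kappa)=\min\{n,\lfloor\kappa^p\rfloor\}$. Coordinate vectors give the lower bound. The inequality $\mathbb E\|\sum\pm u_j\|_p^p\ge\sum\|u_j\|_p^p$ gives the upper bound.

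(b) For $1\le p\le2$, $\frac12\min\{n,\kappa^2\}\le d(\kappa)\le\min\{n,2\kappa^2\}$. Indeed, for $k\le n$ a power of 2, the normalized columns of a Hadamard matrix form a $k$-cube of distortion $\sqrt k$. In the other direction, the Khintchine and Minkowski inequalities give $\mathbb E\|\sum\pm u_j\|_p\ge(\frac12\sum\|u_j\|_p^2)^{1/2}$.

(c) For $p=\infty$, $d(\kappa)=n$.

The cost in (3) is therefore of order $\min\{n,\kappa^{\max\{2,p\}}\}$, with constants depending only on $p$. An invertible linear change of variables leaves $d$ unchanged, so $p=2$ covers all ellipsoids. ♢

**Remark 2.** A Banach space has *cotype* $q<\infty$ if $\mathbb E\|\sum\pm u_j\|\ge c\,(\sum\|u_j\|^q)^{1/q}$ for some $c>0$ and all finite families. Then $d(\kappa)\le(\kappa/c)^q$ in every subspace. By the Maurey–Pisier theorem [15], a space with no finite cotype contains cubes of distortion 2 in every dimension. Hence, for $\kappa\ge8$, the cost in (3) is bounded over the finite-dimensional subspaces of a Banach space if and only if that space has finite cotype.

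For piecewise linear functions, the TS test is optimal on each instance, up to a constant factor.

**Theorem 5.** Let $f=\max_iT_i$, with finitely many affine pieces, each equal to $f$ on an open set. Let the oracle return an active piece. For $M\le f_{\min}$, define $\tau$ by

$$1/\tau:=\max_\pi\ \min_z\ \pi\{i:T_i(z)\ge M\}.$$

Then a proposal of order $\tau$ fits $f$, and every $\frac13$-valid test needs at least $\tau/3$ calls to confirm $f$.

*Proof.* For the proposal, take an optimal $\pi$, a point $x_i$ in the open set of $T_i$, $\eta=0$, and $s$ small.

By linear programming duality, some finitely supported $\mu$ has $\mu\{z:T_i(z)\ge M\}\le1/\tau$ for all $i$. Only finitely many values $T_i(z)<M$ occur on its support. Choose $M'<M$ above all of them, and apply Lemma 2. □

## 5. Deterministic tests

Without randomization, the dimension cannot be avoided even for very round level sets. A deterministic test is *valid* if it accepts no convex function that violates (1).

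**Theorem 6.** Let $M\le0$.

(a) For every norm there are a function with minimum 0 and 2-round level sets above it, and a subgradient oracle, on which every valid deterministic test needs at least $n+1$ calls to accept.

(b) For all sufficiently large $n$, a valid deterministic test that uses values only needs more than $\lfloor n/4\rfloor^2$ calls to accept $f(x)=\frac12\|x\|_2^2$.

*Proof.* (a) Choose finitely many $a_i$ in the dual unit ball, any $n$ of them linearly independent, with $f(z):=\max_ia_i\cdot z\ge\|z\|/2$. Let the oracle return an active $a_i$. After at most $n$ calls, some direction has negative inner product with every returned vector. The maximum of $M-1$ and the returned tangents then has minimum $M-1$, and agrees with all the answers.

(b) In this part the norm is Euclidean. Put $q:=\lfloor n/4\rfloor$. Adding calls if necessary, suppose the test accepts after evaluating $f$ at $q^2$ distinct points $x_i$.

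Let $\rho_i$ be the distance from $x_i$ to its $q$th nearest neighbor. Go through the closed balls $B(x_i,\rho_i)$ in order of increasing radius, keeping each ball that is disjoint from those already kept. A kept ball contains at least $q+1$ of the points, so fewer than $q$ balls are kept. Each $x_i$ is within $2\rho_i$ of the center of a kept ball.

Let $W$ be the orthogonal complement of these centers. Let $W_i\subset W$ be the subspace that is also orthogonal to all $x_j-x_i$ with $\|x_j-x_i\|<\rho_i$. Then $\dim W_i\ge n-2q\ge n/2$.

Take a standard Gaussian vector $v$ in $W$, and let $v_i$ be its projection on $W_i$. The variable $v\cdot x_i$ has standard deviation at most $2\rho_i$. By the Gaussian and chi-square tail bounds, each of the inequalities

$$|v\cdot x_i|\le\rho_i\sqrt n/8,\qquad\|v_i\|\ge\sqrt n/2$$

fails with probability exponentially small in $n$. For large $n$, some $v$ satisfies all of them. Put

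$$a_i:=x_i-\frac{\rho_i}2\frac{v_i}{\|v_i\|},\qquad T_i(z):=f(x_i)+a_i\cdot(z-x_i).$$

Then $a_i\cdot v\le-\rho_i\sqrt n/8<0$. Moreover,

$$f(x_j)-T_i(x_j)=\frac12\|x_j-x_i\|^2+\frac{\rho_i}2\,\frac{v_i\cdot(x_j-x_i)}{\|v_i\|}\ \ge\ 0.$$

Indeed, the second term vanishes if $\|x_j-x_i\|<\rho_i$, and otherwise its absolute value is at most the first term.

Thus $\max\{M-1,\max_iT_i\}$ agrees with $f$ at every $x_j$, so the test accepts it. But it equals $M-1$ far out in the direction $v$. □

## 6. Constructing the proposal in the Euclidean case

The proof of Theorem 2 is not constructive, and a direct check of (4) may take exponential time. For Euclidean norms there is an explicit construction whose covering property can be checked by linear algebra.

Let $D:=n+1$, and let $S$ be a set of unit vectors in Euclidean $\mathbb R^D$ that $\gamma$-spans $V$. Fix a list of $O(D^2)$ vectors in $\{-1,1\}^D$ such that a uniformly drawn member $\sigma$ has 4-wise independent unbiased coordinates [3]. Then $\sigma\cdot a$ has mean 0, second moment $\|a\|^2$, and fourth moment at most $3\|a\|^4$. Hölder's inequality gives

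$$\mathbb E(\sigma\cdot a)_+\ge\|a\|/(2\sqrt3). \tag{17}$$

**Algorithm 2** (The Euclidean proposal). Put $\theta:=1/(2D)$, $J:=\lceil8D\ln D\rceil$ and $\Sigma_1:=I/D$. For $j=1,\dots,J$:

| | |
|---|---|
| 1 | **factor** $\Sigma_j=QQ^T$ |
| 2 | **for** each $\sigma$ in the list, **find** $c_g$ satisfying (8) for $\xi=Q\sigma/\lVert Q\sigma\rVert$ |
| 3 | **define** a random vector $h_j$: draw $\sigma$, then take $h_j=\lVert Q\sigma\rVert\,g$ with probability $c_g/\gamma$, and $h_j=0$ otherwise |
| 4 | **set** $\Sigma_{j+1}:=(1-\theta)\Sigma_j+\frac\theta2\big(\mathbb E\,h_jh_j^T+I/D\big)$ |

Let $\pi$ be the law of $h_j/\|h_j\|$ for uniformly random $j$. The mass of $h_j=0$ is assigned to any member of $S$.

**Theorem 7.** For every $v\in V\setminus\{0\}$,

$$\pi\Big\{g:\ g\cdot v\ge\frac{\|v\|}{10\gamma D}\Big\}\ \ge\ \frac1{432\,\gamma^2}.$$

*Proof.* We have $\mathbb E\|h_j\|^2\le\operatorname{tr}\Sigma_j$. Induction gives $\operatorname{tr}\Sigma_j\le1$ and $\Sigma_j\succeq I/(2D)$. Put

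$$a_j^2:=v^T\Sigma_jv,\qquad\rho_j:=\mathbb E(h_j\cdot v)^2/a_j^2\le2D.$$

Line 4 gives $a_{j+1}^2\ge a_j^2(1-\theta)(1+\theta\rho_j/2)$. Therefore

$$\ln D\ \ge\ \ln\frac{a_{J+1}^2}{a_1^2}\ \ge\ \sum_{j=1}^J\Big(\frac{\theta\rho_j}4-2\theta\Big),$$

and the average of the $\rho_j$ is at most 9.

By (8), $\mathbb E[h_j\cdot v\mid\sigma]\ge(Q\sigma)\cdot v/\gamma$. Jensen's inequality and (17) give $\mathbb E(h_j\cdot v)_+\ge2b_j$, where $b_j:=a_j/(4\sqrt3\,\gamma)$. By the Cauchy–Schwarz inequality,

$$\Pr\{h_j\cdot v\ge b_j\}\ \ge\ \frac{b_j^2}{\mathbb E(h_j\cdot v)^2}=\frac1{48\gamma^2\rho_j}.$$

Convexity of $1/\rho$ shows that these probabilities average to at least $1/(432\gamma^2)$.

Finally, $\|h_j\|\le\sqrt D$ and $a_j\ge\|v\|/\sqrt{2D}$. So $h_j\cdot v\ge b_j$ implies $g\cdot v\ge\|v\|/(10\gamma D)$. □

**Notes.**

- For a level set that is $\kappa$-round in a Euclidean norm, the proof of Theorem 3 supplies $S$ with $\gamma=36\kappa$, in suitable coordinates. The resulting proposal has order $O(\kappa^2)$. The margin in Theorem 7 gives $\eta$, as in Lemma 1.
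- Line 2 is executed $O(n^3\ln n)$ times. Each instance asks for a combination of tangents with a prescribed slope. By Carathéodory's theorem, $O(n)$ tangents suffice for each.
- Only these instances of (8) enter the proof. The untrusted source can supply the coordinates and the combinations. The checker compares coefficients in (8) and recomputes the $\Sigma_j$. This verifies (4) in polynomially many arithmetic operations and square roots.

## 7. The Fermat–Weber location problem

The application in [13] is the minimization of

$$f(x)=\sum_{i=1}^Nw_i\|x-a_i\|, \tag{18}$$

with distinct points $a_i$ and positive weights $w_i$.

**Example 2.** Let the norm in (18) be Euclidean, and the points not collinear. The minimizer $x^*$ is then unique. We show that for every $M<f_{\min}$, some proposal of order 3 fits $f$, whatever $N$, $n$ and the weights.

For small $\xi\ne0$, the function $f(x)-\xi\cdot x$ has a minimizer $x_\xi$, and $x_\xi\to x^*$ as $\xi\to0$. There are two cases.

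- If $x_\xi$ is not a data point, its tangent is regular, has slope $\xi$, and exceeds $M$ at $x^*$.
- Otherwise $x_\xi=x^*=a_i$, and $\partial f(x^*)$ is a ball containing $\xi$. Some multiple $\lambda\xi$, $\lambda\ge1$, lies on its boundary. That point is a limit of gradients along a ray from $a_i$, so $f_{\min}+\lambda\xi\cdot(z-x^*)$ is a limit of regular tangents.

Take $3n$ directions, any $n$ of them linearly independent. For each direction and its opposite, take an affine function as above, and give these $6n$ functions equal weights. At $(z,t)$ with $t>0$, at least one member of each pair has $\widehat T>0$. At $(z,0)$ with $z\ne0$, this holds for all but at most $n-1$ pairs. Thus (7) holds with $m=3$.

By the margin in the proof of Lemma 1, (7) survives when limits are replaced by nearby regular tangents. ♢

The same argument gives order 3 for every differentiable convex function with bounded level sets and every $M<f_{\min}$. Theorem 3 is needed when kinks leave only some directions available as gradients, as in the next example.

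**Example 3.** Let the norm in (18) be $\ell_1$, and let the minimizer $x^*$ be unique. For small $z$,

$$f(x^*+z)=f_{\min}+\sum_{j=1}^n\max\{\beta_jz_j,\,-\alpha_jz_j\},\qquad\alpha_j,\beta_j>0.$$

Put $\kappa:=\max_j\max\{\alpha_j/\beta_j,\ \beta_j/\alpha_j\}$. The low level sets are $\kappa$-round in the norm $\sum_j\min\{\alpha_j,\beta_j\}|z_j|$. By Theorem 3 and Example 1(b), every bound $M<f_{\min}$ can be confirmed with $O(\kappa^2\ln(2/\delta))$ values. ♢

## 8. Conclusions and suggestions for further research

(a) The NB method proves a lower bound with two evaluations, under an assumption it does not verify. With random sampling and a suitable proposal, a bounded number of evaluations gives a proof that is sound for all convex functions. Among functions with a $\kappa$-round level set, the worst-case number is determined by cubical sections, as in (3).

(b) Our upper bounds concern checking a bracket. They do not include the cost of finding the proposal, which may be much larger. It is open whether proposals of the order in Theorem 3 can be built and verified in polynomial time for general norms.

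(c) The lower bounds are for a fixed error probability. The optimal dependence on $\delta$ remains to be found.

(d) Line 4 of Algorithm 1 must resolve differences of size $s\eta$, which may be very small. The cost of checking a bracket from values of limited precision needs separate study. No attempt was made to optimize the constants.
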